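\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,bbm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Reg}{\mathrm{Regret}}

\title{Fast Rates for Generalized Prediction Sets with Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set-valued classifier in an open world should report small prediction sets, return the empty set on out-of-distribution (OOD) queries, and keep a prescribed recall on every normal class. For the online problem with bandit feedback, Wang and Qiao obtained average regret $\tilde\cO(T^{-1/2})$ and asymptotic recall control. Their result needs ReLU networks of width of order $T^3$, and assumes that the Lagrange multipliers and importance weights stay bounded. We propose MarginGPS, whose regret is $\tilde\cO(T^{-1})$ in the same loss and against the same benchmark. Its width is polylogarithmic in $T$, it needs neither boundedness assumption, and with high probability the accumulated recall of every class stays above the target at all times. The fast rate uses the gap between the recall requirement and the hinge constraint that defines the benchmark. If the learner must obey that hinge constraint too, a variant attains the rate $T^{-1/2}$ for wide networks. We prove lower bounds for both problems. They match, up to logarithmic factors, in the depth, the radius, the number of classes, the recall tolerance and the smallest class prior.
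\end{abstract}

\section{Introduction}

A single predicted label hides the uncertainty behind a decision. In screening or content review it is often safer to pass a short list of plausible labels to an expert, and to return no label for a query that resembles no known class. Set-valued classifiers do this while controlling the recall of each class \citep{sadinle,guan}. After deployment, however, full labels may be unavailable, and the system may learn only whether one guess was correct. \citet{bccp} studied class-specific coverage under such bandit feedback. BanditGPS \citep{wq} added OOD detection and a regret bound of order $T^{-1/2}+m^{-1/6}\sqrt{\log m}$ for networks of width $m$. That bound is conditional on the multipliers staying bounded, which its authors leave unproved.

Three lines of work bear on this result. (1) Online convex optimization with stochastic constraints gives average regret and violation $\tilde\cO(T^{-1/2})$, under Slater's condition \citep{ynw} and, recently, without it \citep{yll}. The faster regret rate in the latter work needs strong convexity, which the hinge loss lacks. (2) Online conformal methods have begun to guarantee efficiency as well as validity. \citet{gollapudi} treat finitely many selection rules and one coverage constraint under bandit feedback. \citet{yeh} remove the violation for convex safety losses, against comparators that are safe in nearly every round. Both have regret rate $T^{-1/2}$ at best. (3) In unconstrained classification, randomized prediction can exploit the gap between a surrogate and the 0-1 loss \citep{gaptron,gappletron}. These works obtain surrogate regret of order $T^{-1}$ with full feedback and $T^{-1/2}$ with bandit feedback, and they do not control recall.

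This article makes four contributions. First, we improve the regret of \citet{wq} to $\tilde\cO(T^{-1})$ and remove the additive width term, so that the required width falls from $T^3$ to a power of $\log T$. Second, we control the recall with no deficit, on every data sequence and without boundedness assumptions. Third, we give a variant that satisfies the same hinge constraints as the benchmark. Fourth, we prove matching lower bounds within the network class itself. These show that the form of the constraint decides whether a fast rate is possible.

Section~\ref{sec:prelim} recalls the problem and the known guarantee. Section~\ref{sec:method} describes MarginGPS, and Section~\ref{sec:thm} states the theorems. Sections~\ref{sec:disc} and~\ref{sec:conc} discuss their scope and conclude. The proofs are in Appendix~\ref{sec:app}.

\section{Preliminary}\label{sec:prelim}

We follow the formulation of \citet{wq}. Write $[K]=\{1,\dots,K\}$ and $[u]_+=\max(u,0)$. The norm $\|\cdot\|_2$ is the Euclidean or Frobenius norm, and $\bm 1$ is an all-ones vector. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

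\textbf{Set-valued Prediction with Bandit Feedback:} The examples are $(\bm X_t,Y_t)\in\mathbb R^d\times([K]\cup\{\textsc{ood}\})$. In round $t$ the learner chooses a network $\bm f_{\cW^t}$ with $K$ outputs, receives $\bm X_t$, and reports
\[
\phi_t(\bm X_t):=\{k\in[K]:f^k_{\cW^t}(\bm X_t)\ge0\}.
\]
It then pulls an arm $A_t\in[K]\cup\{\textsc{ood}\}$ and observes only $\ind\{A_t=Y_t\}$. For a tolerance $\gamma\in(0,1)$, the recall requirement is
\begin{equation}\label{eq:recall}
\frac1T\sum_{t=1}^T\mathbb P[Y_t\in\phi_t(\bm X_t)\mid Y_t=k]\ge1-\gamma,\qquad k\in[K].
\end{equation}

\textbf{Hypothesis Class and Regret:} The class $\mathcal F$ consists of the bias-free ReLU networks $\bm f_\cW(\bm x)=\mathbf W_L\bm h_\cW(\bm x)$ of depth $L\ge2$ and width $m$. Here $\cW=(\mathbf W_1,\dots,\mathbf W_L)$, and $\bm h_\cW(\bm x)\in[0,\infty)^m$ is the last hidden layer. For an initialization $\cW^0$ and a radius $R\ge1$, let
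\[
\cB:=\{\cW:\|\mathbf W_l-\mathbf W^0_l\|_2\le\omega,\ l\in[L]\},\qquad\omega:=R/\sqrt m.
\]
(Our upper bounds for $R=1$ also cover smaller radii.) A weight $\lambda\in[0,1]$ balances set size against OOD detection in the loss
\[
\ell(\bm u):=\frac\lambda K\sum_{k=1}^K[1+u_k]_++(1-\lambda)\bigl[1+\max_ku_k\bigr]_+.
\]
The benchmark class $\mathcal F^+$ contains those $\bm f_\cW$ with $\cW\in\cB$ for which
\begin{equation}\label{eq:hinge}
\sum_{t=1}^T\ind\{Y_t=k\}\bigl([1-f^k_\cW(\bm X_t)]_+-\gamma\bigr)\le0,\qquad k\in[K].
\end{equation}
Let $\ell^*$ be the minimum of $\frac1T\sum_t\ell(\bm f(\bm X_t))$ over $\mathcal F^+$, attained at $\cW^*$. If $\mathcal F^+$ is empty, set $\ell^*=\infty$. The regret is
\[
\Reg(T):=\frac1T\sum_{t=1}^T\ell(\bm f_{\cW^t}(\bm X_t))-\ell^*.
\]

\textbf{The Guarantee of BanditGPS:} Let $p_k:=\mathbb P[Y_t=k]$. Suppose that the multipliers of BanditGPS never exceed $C_\lambda$ and that its importance weights never exceed $C_\Delta$. Theorem~5 of \citet{wq} gives \eqref{eq:recall} up to a deficit $C_\lambda/(T\eta_2p_k)$, where $\eta_2$ is the dual learning rate. Their Theorem~6 states that, with high probability,
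\begin{equation}\label{eq:old}
\Reg(T)\le c^*\,\cO\Bigl(\frac{LR\sqrt K}{\sqrt T}+\frac{L^3R^{4/3}\sqrt{\log m}}{m^{1/6}}\Bigr)
\end{equation}
for an explicit factor $c^*\ge KC_\lambda^2C_\Delta^2$.

\section{Methodology}\label{sec:method}

MarginGPS is a primal-dual method. It maintains auxiliary weights $\cU^t\in\cB$ and multipliers $\lambda_{t,k}>0$. We write $\bm g_t:=\bm f_{\cU^t}(\bm X_t)$ and $\Lambda_t:=\sum_k\lambda_{t,k}$. Fix a confidence level $\delta\in(0,1)$ and a margin parameter $\epsilon\in(0,1/100]$, and put
\[
\rho:=1-2\epsilon,\qquad r:=1-3\epsilon,\qquad\kappa:=1-9\epsilon,\qquad\gamma':=(1-4\epsilon)\gamma.
\]
With the absolute constant $C_1$ of Lemma~\ref{lem:net}, define
\[
D:=\frac{L^2R^2}K,\qquad\iota:=\log\frac{100KLT}\delta,\qquad G:=C_1\sqrt{\frac{Lm}K},\qquad B:=C_1(\sqrt D+\sqrt\iota).
\]

\textbf{Safe Rounds:} The networks have no bias term, but the nonnegative readout
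\[
b_\cU(\bm x):=(1+\epsilon/2)\sqrt{\pi/m}\;\bm1^\top\bm h_\cU(\bm x)
\]
is close to $1$ and can serve as one. The \emph{safe network} $b_{\cU^t}(\cdot)\bm1$ belongs to $\mathcal F$ and always reports $[K]$. A round is \emph{safe} if $\Lambda_t>1$, and the learner then plays this network. Otherwise the round is \emph{active}. Stabilizing a multiplier by a safe action, with no projection, is the device of \citet{gollapudi}.

\textbf{Randomized Threshold:} In an active round the learner draws $\theta_t$ uniformly from $[r-1/\kappa,\,r]$ and plays
\begin{equation}\label{eq:play}
\bm f_{\cW^t}:=\frac{\bm f_{\cU^t}-\theta_t\,b_{\cU^t}\bm1}{r+\theta_t}.
\end{equation}
Only the last layer changes, so this is a member of $\mathcal F$, chosen before $\bm X_t$ is seen. To understand \eqref{eq:play}, take $\epsilon=0$ and $b\equiv1$. Class $k$ is then omitted with probability at most $[1-g_{t,k}]_+$, which is the quantity constrained in \eqref{eq:hinge}. Meanwhile the loss is multiplied by $\E[1/(1+\theta_t)]=\log2<1$. This saving pays for learning, in the spirit of \citet{gaptron}.

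\textbf{Policy Design:} Let $c_{t,k}:=\ind\{k\notin\phi_t(\bm X_t)\}$ be the cost incurred if the label is $k$. The arm is drawn from
\begin{equation}\label{eq:policy}
\pi_t(k):=\frac{\lambda_{t,k}}{2\Lambda_t}+\frac{1+c_{t,k}}{2\sum_j(1+c_{t,j})},\qquad k\in[K].
\end{equation}
The first term directs feedback to the classes whose recall is at risk, as on-demand sampling does in multi-distribution learning \citep{haghtalab,soma}. From the feedback we compute
\[
\Delta_{t,k}:=\frac{\ind\{A_t=k\}\ind\{A_t=Y_t\}}{\pi_t(k)},\qquad w_{t,k}:=\frac{\lambda_{t,k}\Delta_{t,k}}{1+\Lambda_t}.
\]
As in BanditGPS, $\Delta_{t,k}$ is unbiased for $\ind\{Y_t=k\}$. The multipliers follow the multiplicative update of \citet{prod}. Exponential multipliers also appear in \citet{sinha} and \citet{yll}.

\textbf{The Objective Function:} Let $\tilde\ell$ be $\ell$ with each $[1+\cdot]_+$ replaced by $[\rho+\cdot]_+$. In an active round we take a projected subgradient step on
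\[
\mathcal L_t(\bm u):=\alpha\,\tilde\ell(\bm u)+\sum_{k=1}^Kw_{t,k}[\rho-u_k]_+ .
\]
The weight $\alpha$ is set by a warm-up, so the class priors need not be known. The subgradient $\bm v_t$ at $\bm g_t$ is formed from the hinges that are strictly positive, using any one maximizing coordinate in the OOD term. The learner trains at margin $\rho$, while the benchmark is charged at margin $1$. As in the analysis of the Perceptron \citep{gentile}, the difference absorbs the second-order term of gradient descent. Here it also absorbs the nonlinearity of the network. Related uses of a margin to reduce the width are due to \citet{ji} and \citet{chen}.

\begin{algorithm}[ht]
\caption{MarginGPS}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\cU^1=\cW^0$, $n_0=\lceil16\log(40K/\delta)\rceil$, $M=4K$, and learning rates $\eta_1=\epsilon/G^2$, $\eta_2=\epsilon/M$.
\STATE Warm-up: play the safe network and pull arms uniformly from $[K]$, until each class has been guessed correctly $n_0$ times. Let $\tau$ be the number of rounds used.
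\STATE Set $\alpha=\gamma Kn_0/(48\tau)$, $\cU^{\tau+1}=\cW^0$, and $\lambda_{\tau+1,k}=2K/\delta$ for all $k$.
\FOR{$t=\tau+1,\tau+2,\dots$}
\STATE Choose the network \eqref{eq:play} if $\Lambda_t\le1$, and the safe network otherwise.
\STATE Receive $\bm X_t$, report $\phi_t(\bm X_t)$, and pull $A_t\sim\pi_t$.
\STATE Set $\lambda_{t+1,k}=\lambda_{t,k}\bigl(1+\eta_2\Delta_{t,k}(c_{t,k}-\gamma')\bigr)$ for all $k$.
\STATE If the round is active, set $\cU^{t+1}=\mathrm{Proj}_\cB\bigl(\cU^t-\eta_1\nabla\bm f_{\cU^t}(\bm X_t)^\top\bm v_t\bigr)$. Otherwise set $\cU^{t+1}=\cU^t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{The Hinge Variant:} One may also ask the learner to satisfy \eqref{eq:hinge} itself, with $\cW^t$ in place of $\cW$. For this we make three changes. In active rounds we play
\begin{equation}\label{eq:play2}
\bm f_{\cW^t}:=\kappa\bm f_{\cU^t}+(1-\kappa\rho)\,b_{\cU^t}\bm1 .
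\end{equation}
In active rounds with $\|\bm g_t\|_2\le B$ we use the costs $c_{t,k}:=[1-f^k_{\cW^t}(\bm X_t)]_+$, and in all other rounds we keep the indicators. Finally, we set $M:=4K+2\sqrt KB$.

\section{Main Theorems}\label{sec:thm}

The regret bounds use three assumptions. In the third, $C_0$ is a sufficiently large absolute constant.

\begin{assumption}\label{as:init}
The entries of $\cW^0$ are independent of each other and of the data. They have law $\mathcal N(0,2/m)$ in layers $1,\dots,L-1$ and $\mathcal N(0,1/K)$ in layer $L$.
\end{assumption}

\begin{assumption}\label{as:data}
The examples are i.i.d., $\|\bm X_t\|_2=1$, and $p_k\ge p>0$ for all $k\in[K]$.
\end{assumption}

\begin{assumption}\label{as:width}
We have $m\ge C_0(K+\iota)^{3/2}$ and $\nu:=C_0L^3R^{4/3}m^{-1/6}\sqrt{\log m}\le\epsilon$.
\end{assumption}

\begin{remark}
Assumptions~\ref{as:init} and~\ref{as:data} are the setting of \citet{wq}. For $\epsilon=1/100$, Assumption~\ref{as:width} asks the width term of \eqref{eq:old} only to be below a constant. It holds for a width $\tilde\cO(L^{18}R^8+K^{3/2})$, in which the horizon enters only through $(\log T)^{3/2}$. We make no assumption on multipliers, importance weights, strict feasibility or label noise.
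\end{remark}

\begin{theorem}\label{thm:recall}
Fix any initialization and any sequence of examples, and run either variant. With probability at least $1-\delta$, simultaneously for all $T\ge1$ and $k\in[K]$,
\[
\sum_{t=1}^T\ind\{Y_t=k,\ k\notin\phi_t(\bm X_t)\}\le\sum_{t=1}^T\ind\{Y_t=k\}\,c_{t,k}\le\gamma\sum_{t=1}^T\ind\{Y_t=k\}.
\]
For every $T$ and $k$ these inequalities also hold in expectation. In particular, \eqref{eq:recall} holds for i.i.d.\ data.
\end{theorem}

There is no deficit term, so the guarantee is meaningful for rare classes and short horizons. Our main result is the following regret bound, in which
\[
\Gamma:=\frac{L^2R^2}K+K\iota^2+\iota^4 .
\]

\begin{theorem}\label{thm:fast}
Run Algorithm~\ref{alg} with $\epsilon=1/100$. Under Assumptions~\ref{as:init}--\ref{as:width}, with probability at least $1-\delta$,
\[
\Reg(T)\le\frac{C\,\Gamma}{\gamma pT}-\frac{\ell^*}5 .
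\]
\end{theorem}

Compared with \eqref{eq:old}, the rate is $\tilde\cO(T^{-1})$ and the width term has disappeared. The algorithm uses neither $T$ nor $p$. The bound is even negative for large $T$, because \eqref{eq:hinge} and $[1+u]_+\ge2-[1-u]_+$ force $\ell^*$ to be at least the smallest empirical frequency of a normal class. The next theorem holds the learner to exactly the constraints of the benchmark.

\begin{theorem}\label{thm:hinge}
Under Assumptions~\ref{as:init}--\ref{as:width}, with probability at least $1-2\delta$, the hinge variant satisfies \eqref{eq:hinge} with $\cW^t$ in place of $\cW$, and
\[
\Reg(T)\le33\epsilon+\frac{C\,\Gamma}{\epsilon\gamma pT}.
\]
For $T\ge\Gamma/(\gamma p)$, the choice $\epsilon=\min\{1/100,\ \nu+\sqrt{\Gamma/(\gamma pT)}\}$ gives $\Reg(T)\le C\bigl(\sqrt{\Gamma/(\gamma pT)}+\nu\bigr)$.
\end{theorem}

The lower bounds apply to all learners, including those that use arbitrary score functions and pull the arm \textsc{ood}.

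\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $K\ge2$, $\lambda\in[0,1]$, $\gamma\le1/8$, $0<p\le c/K$, $CK\le D\le d$ and $T\ge1$. There is a finite family $\mathcal P$ of finitely supported distributions satisfying Assumption~\ref{as:data} such that, for every sufficiently large $m$, the statements below hold with probability at least $0.9$ over the initialization in Assumption~\ref{as:init}. Probabilities and expectations in them are conditional on $\cW^0$.
\begin{enumerate}
\item[(a)] Let $T\le cD/(\gamma p)$. Every learner that satisfies \eqref{eq:recall} throughout $\mathcal P$ has $\E\,\Reg(T)\ge c$ for some member of $\mathcal P$.
\item[(b)] Let $T\ge D/(\gamma p)$. Every learner whose scores satisfy \eqref{eq:hinge} in expectation throughout $\mathcal P$ has $\E\,\Reg(T)\ge c\sqrt{D/(\gamma pT)}$ for some member of $\mathcal P$.
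\end{enumerate}
\end{theorem}

In this range $\Gamma=\tilde\cO(D)$. For large $m$, Lemma~\ref{lem:net} holds on the whole support of $\mathcal P$ with probability close to one. Given such an initialization, the two variants meet the respective premises by Theorem~\ref{thm:recall}. Their loss per round is $\cO(B)$, so taking $\delta=1/T$ turns the upper bounds into bounds in expectation. Thus, for wide networks, the minimax values are
\[
\sup_T\,T\cdot\Reg(T)=\tilde\Theta\Bigl(\frac{L^2R^2}{K\gamma p}\Bigr)\ \text{ under \eqref{eq:recall}},\qquad
\Reg(T)=\tilde\Theta\Bigl(\frac{LR}{\sqrt{K\gamma pT}}\Bigr)\ \text{ under \eqref{eq:hinge}},
\]
the latter for $T\ge\Gamma/(\gamma p)$. For $\lambda\le0.95$ the proof of Theorem~\ref{thm:lower} also applies when every label is revealed. In that range, bandit feedback costs at most logarithmic factors in the worst case.

\section{Discussions}\label{sec:disc}

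First, our guarantees concern a new algorithm. They do not show that the multipliers of BanditGPS itself are bounded. The played networks have the architecture of the benchmark and their hidden layers stay within the prescribed radius, but their last layer may leave it. BanditGPS does not confine its iterates to $\cB$ either.

Second, Theorem~\ref{thm:fast} relies on the benchmark being constrained through the hinge loss while the learner is judged by its true recall. This is the pair of criteria used by \citet{wq}, and Theorem~\ref{thm:lower}(b) shows that the rate $T^{-1}$ is impossible once the two constraints are made the same.

Lastly, some questions remain. We have not optimized the dependence of the width on $L$ and $R$. The lower bounds do not address the term $\nu$ in Theorem~\ref{thm:hinge}, or parameters outside the range of Theorem~\ref{thm:lower}. The constants were chosen for the proofs, and we have not evaluated the method empirically.

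\section{Conclusions}\label{sec:conc}

Set-valued prediction with OOD detection can be learned from bandit feedback with regret $\tilde\cO(T^{-1})$, no recall deficit, and a width polylogarithmic in the horizon. MarginGPS does so with at most one gradient step per round. The quantity $L^2R^2/(K\gamma p)$ governs the difficulty of the problem under both the recall constraint and its hinge surrogate.

\appendix
\section{Appendix}\label{sec:app}

\subsection{Proof of the Recall Guarantee}

In the hinge variant, $b\ge0$ gives $c_{t,k}\le1+|g_{t,k}|$, and hence $\sum_kc_{t,k}\le K+\sqrt KB$. Also, at most one $\Delta_{t,k}$ is nonzero in a round. So in both variants \eqref{eq:policy} implies
\begin{equation}\label{eq:bounded}
\Delta_{t,k}(1+c_{t,k})\le M,\qquad\sum_kw_{t,k}\le\frac{2\Lambda_t}{1+\Lambda_t}.
\end{equation}
The last quantity is at most $2$, and at most $1$ in active rounds. All costs vanish in warm-up and safe rounds.

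\begin{proof}[Proof of Theorem~\ref{thm:recall}]
Fix $k$ and condition on the warm-up. For $t>\tau$ let $x_t:=\eta_2\Delta_{t,k}(c_{t,k}-\gamma')$. By \eqref{eq:bounded}, $|x_t|\le\epsilon$. Thus the multipliers stay positive, and $1/(1+x_t)\le1-x_t+2\epsilon|x_t|$. Take the expectation over $A_t$ alone. Since $|c_{t,k}-\gamma'|\le c_{t,k}+\gamma'$ and $(1+2\epsilon)\gamma'\le(1-2\epsilon)\gamma$,
\begin{align*}
\E_{A_t}\Bigl[\frac1{1+x_t}\Bigr]&\le1-\eta_2\ind\{Y_t=k\}\bigl((1-2\epsilon)c_{t,k}-(1+2\epsilon)\gamma'\bigr)\\
&\le\exp\bigl(-\eta_2\rho\,\ind\{Y_t=k\}(c_{t,k}-\gamma)\bigr).
\end{align*}
Let $S_t:=\sum_{s=\tau+1}^t\ind\{Y_s=k\}(c_{s,k}-\gamma)$. It follows that
\[
Z_t:=\frac{2K/\delta}{\lambda_{t+1,k}}\exp(\eta_2\rho S_t),\qquad t\ge\tau,
\]
is a nonnegative supermartingale with $Z_\tau=1$.

Before the first active round, $S_t\le0$ because all costs vanish. An active round ends with $\lambda_{t+1,k}\le1+\epsilon$, and a safe round does not increase a multiplier. So $\lambda_{t+1,k}\le2$ from the first active round on. By Ville's inequality, $\sup_tZ_t\le K/\delta$ with probability at least $1-\delta/K$, and then $S_t\le0$ for all $t$. A union bound over $k$, together with $\ind\{k\notin\phi_t(\bm X_t)\}\le c_{t,k}$, proves the first claim.

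Since $\lambda_{t+1,k}\le2K/\delta$ always, $\E\exp(\eta_2\rho S_T)\le\E Z_T\le1$. Jensen's inequality gives $\E S_T\le0$. For i.i.d.\ data, averaging over the sequence and dividing by $Tp_k$ gives \eqref{eq:recall}.
\end{proof}

\subsection{Proofs of the Regret Bounds}

We use Lemmas~4.1 and~B.3 of \citet{caogu} in the following form. Consider the scalar network $F_\cW=\sqrt m\,\mathbf w^\top\bm h_\cW$, with hidden layers initialized as in Assumption~\ref{as:init} and last layer $\mathbf w^0\sim\mathcal N(0,\mathbf I/m)$. Fix $T$ unit inputs and a radius $\omega\le cL^{-6}(\log m)^{-3}$. With probability at least $1-CTL^2\exp(-cm\omega^{2/3}L)$, at all these inputs and for all $\cU,\cV$ within layerwise distance $\omega$ of the initialization,
\begin{equation}\label{eq:cg}
|F_\cV-F_\cU-\langle\nabla F_\cU,\cV-\cU\rangle|\le C\omega^{4/3}L^3\sqrt{m\log m},\qquad\max_{l\in[L]}\|\nabla_{\mathbf W_l}F_\cU\|_2\le C\sqrt m.
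\end{equation}

\begin{lemma}\label{lem:net}
There is an absolute constant $C_1\ge1$ such that the following holds under Assumptions~\ref{as:init} and~\ref{as:width}. Fix $T$ unit inputs. With probability at least $1-\delta/4$, at all these inputs and for all $\cU,\cV\in\cB$,
\begin{gather*}
\text{(a) }\ \|\bm f_\cV-\bm f_\cU-\nabla\bm f_\cU(\cV-\cU)\|_2\le\epsilon,\qquad\text{(b) }\ \|\nabla\bm f_\cU\|_{\rm op}\le G,\\
\text{(c) }\ 1\le b_\cU\le1+\epsilon,\qquad\text{(d) }\ \|\bm f_\cU\|_2\le B.
\end{gather*}
\end{lemma}

\begin{proof}
The constants $C$ in this proof do not depend on $C_0$. From $\nu\le1$ we get $\omega L^6\le m^{-1/6}/C_0^2$, so the radius condition for \eqref{eq:cg} holds when $C_0$ is large. The first bound in \eqref{eq:cg} equals $C\nu/C_0$.

For a unit vector $\bm u\in\mathbb R^K$, the function $\sqrt K\bm u^\top\bm f_\cW$ is such a scalar network, with $\mathbf w=\sqrt{K/m}\,\mathbf W_L^\top\bm u$. As $K\le m$, a perturbation of $\mathbf W_L$ of size $\omega$ moves $\mathbf w$ by at most $\omega$. Apply \eqref{eq:cg} to every $\bm u$ in a $1/2$-net of the sphere with at most $5^K$ points. Since $m\omega^{2/3}\ge m^{2/3}\ge C_0^{2/3}(K+\iota)$, the total failure probability is at most $\delta/8$. Passing from the net to the sphere loses a factor $2$. This gives (a), and shows that the Jacobian of $\bm f$ in each hidden layer has operator norm at most $C\sqrt{m/K}$. In the last layer this norm is $\|\bm h_\cU\|_2$, which is at most $C$ by \eqref{eq:cg} with $l=L$. This proves (b).

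For (c), linearize one of the scalar networks at its initialization. Evaluate the error at two points that have the hidden layers of $\cU$, and last layers $\mathbf w^0$ and $\mathbf w^0+\omega\bm e$ for a unit vector $\bm e$. The two errors differ by $R\,\bm e^\top(\bm h_\cU-\bm h_{\cW^0})$. Hence $\|\bm h_\cU-\bm h_{\cW^0}\|_2\le C\nu/C_0$.

At initialization, given a layer of norm $s$, the next hidden layer has i.i.d.\ entries $s\sqrt{2/m}\,[Z]_+$ with $Z$ standard normal. By Bernstein's inequality, both its norm and $\sqrt{\pi/m}$ times the sum of its entries lie within $Cs\sqrt{\iota/m}$ of $s$, except with probability $4e^{-\iota}$. Therefore
\[
\bigl|\sqrt{\pi/m}\,\bm1^\top\bm h_\cU-1\bigr|\le CL\sqrt{\iota/m}+C\nu/C_0\le\epsilon/4,
\]
where we used $\sqrt{\iota/m}\le m^{-1/6}$. This implies (c).

Given the hidden layers, $\bm f_{\cW^0}\sim\mathcal N(0,\|\bm h_{\cW^0}\|_2^2\,\mathbf I/K)$. So $\|\bm f_{\cW^0}\|_2\le C\sqrt\iota$ except with probability $e^{-\iota}$. Now (d) follows from (a), (b) and $G\sqrt L\,\omega=C_1\sqrt D$. The failure probabilities add up to at most $\delta/8+5TLe^{-\iota}\le\delta/4$.
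\end{proof}

The next lemma is a standard multiplicative form of martingale concentration. In it, $\E_t$ denotes expectation given the past.

\begin{lemma}\label{lem:comp}
Let $\xi_t,\zeta_t\in[0,V]$, $t\in[T]$, be adapted to a filtration. With probability at least $1-e^{-\iota}$,
\[
\sum_t\xi_t\le(1+\epsilon)\sum_t\zeta_t+2\sum_t\bigl[\E_t(\xi_t-\zeta_t)\bigr]_++\frac{5V\iota}\epsilon .
\]
\end{lemma}

\begin{proof}
Let $Z_t=\xi_t-(1+\epsilon)\zeta_t$ and $s=\epsilon/(5V)$. Then $sZ_t\le1$ and $Z_t^2\le V(\xi_t+4\zeta_t)$. Since $e^x\le1+x+x^2$ for $x\le1$,
\[
\log\E_te^{sZ_t}\le s\E_tZ_t+s^2\E_tZ_t^2\le s(1+\epsilon/5)\,\E_t(\xi_t-\zeta_t).
\]
Apply Markov's inequality to the resulting exponential supermartingale.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:fast} and~\ref{thm:hinge}]
The bounds decrease in $p$, so we may take $p=\min_kp_k$.

\emph{Step 1: the warm-up.} Let $\bar p_k$ be the frequency of class $k$ among the first $T$ examples, and regard the stream as continuing beyond $T$. Each warm-up round guesses class $k$ correctly with probability $p_k/K$. By Chernoff bounds, except with probability $(2K+1)e^{-n_0/16}\le\delta/10$,
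\begin{equation}\label{eq:warm}
\frac{Kn_0}{2p}\le\tau\le\frac{3Kn_0}p,\qquad\text{and}\qquad\min_k\bar p_k\ge\frac p2\ \text{ if }\ T\ge\frac{Kn_0}{2p}.
\end{equation}
On this event $\gamma p/144\le\alpha\le\gamma p/24$. In any case $\alpha\le1/48$, because $\tau\ge Kn_0$.

Now condition on $\cW^0$ and on the \emph{unordered} collection of the first $T$ examples. This fixes $\bar p_k$, $\mathcal F^+$, a minimizer $\cW^*$, and whether Lemma~\ref{lem:net} holds at the inputs. We assume that it holds and that $\mathcal F^+\ne\emptyset$. The order of the examples is uniformly random. Below, $\E_t$ conditions in addition on everything before round $t$, including the hidden labels. We do not condition on \eqref{eq:warm}; we only intersect with it.

A warm-up or safe round has loss $1+b\le3$. So the warm-up costs at most $3\tau\le CK\iota/p$, which settles the case $T\le\tau$. Otherwise let $\mathcal A$ be the set of active rounds and $n_{\rm s}$ the number of safe rounds in $(\tau,T]$. With $\bm g_t^*:=\bm f_{\cW^*}(\bm X_t)$, put
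\[
H:=\sum_{t\in\mathcal A}\sum_kw_{t,k}[\rho-g_{t,k}]_+,\qquad H^*:=\sum_{t\in\mathcal A}\sum_kw_{t,k}[1-g^*_{t,k}]_+,\qquad N:=\sum_{t=\tau+1}^T\sum_kw_{t,k}.
\]

\emph{Step 2: the primal update.} For $t\in\mathcal A$, let $a_t$ be the sum of the coefficients of the strictly positive hinges in $\mathcal L_t(\bm g_t)$. By \eqref{eq:bounded}, $\|\bm v_t\|_2\le a_t\le\alpha+1\le2$. Moreover,
\[
\mathcal L_t(\bm g_t)=\rho a_t+\langle\bm v_t,\bm g_t\rangle,\qquad
\mathcal L_t^*:=\alpha\ell(\bm g^*_t)+\sum_kw_{t,k}[1-g^*_{t,k}]_+\ge a_t+\langle\bm v_t,\bm g_t^*\rangle .
\]
Let $\nabla_t:=\nabla\bm f_{\cU^t}(\bm X_t)^\top\bm v_t$. Lemma~\ref{lem:net}(a) and the nonexpansiveness of the projection give
\begin{align*}
\mathcal L_t(\bm g_t)-\mathcal L^*_t&\le\langle\bm v_t,\bm g_t-\bm g^*_t\rangle-2\epsilon a_t\le\langle\nabla_t,\cU^t-\cW^*\rangle-\epsilon a_t\\
&\le\frac{\|\cU^t-\cW^*\|_2^2-\|\cU^{t+1}-\cW^*\|_2^2}{2\eta_1}+\frac{\eta_1}2\|\nabla_t\|_2^2-\epsilon a_t .
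\end{align*}
By Lemma~\ref{lem:net}(b), $\frac{\eta_1}2\|\nabla_t\|_2^2\le\epsilon a_t^2/2\le\epsilon a_t$. Summing over $\mathcal A$, and using $\ell\ge0$ and $\|\cW^0-\cW^*\|_2^2\le L\omega^2$, we obtain
\begin{equation}\label{eq:primal}
\alpha\sum_{t\in\mathcal A}\tilde\ell(\bm g_t)+H\le\alpha T\ell^*+H^*+CD/\epsilon .
\end{equation}

\emph{Step 3: the played network.} Let $t\in\mathcal A$ and $b=b_{\cU^t}(\bm X_t)\in[1,1+\epsilon]$. For \eqref{eq:play} we have $|\theta_t|\le1$ and $r+\theta_t\ge0.8$, so $|\theta_tb-\theta_t|\le\epsilon$. Class $k$ can thus be omitted only if $\theta_t>g_{t,k}-\epsilon$. As $\theta_t\le r$ has density $\kappa$ and $r+\epsilon=\rho$,
\begin{equation}\label{eq:cost}
\E_{\theta_t}c_{t,k}\le\kappa[\rho-g_{t,k}]_+ .
\end{equation}
Also $1+f^k_{\cW^t}(\bm X_t)\le(\rho+g_{t,k})/(r+\theta_t)$, whence
\begin{equation}\label{eq:lossA}
\ell(\bm f_{\cW^t}(\bm X_t))\le\frac{\tilde\ell(\bm g_t)}{r+\theta_t},\qquad\chi:=\E\frac1{r+\theta_t}=\kappa\log\frac{2r\kappa}{2r\kappa-1}.
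\end{equation}
For \eqref{eq:play2}, $b\ge1$ gives $1-f^k_{\cW^t}(\bm X_t)\le\kappa(\rho-g_{t,k})$, so \eqref{eq:cost} holds without the expectation. Furthermore $1+f^k_{\cW^t}(\bm X_t)=\kappa(\rho+g_{t,k})+(1-\kappa\rho)(1+b)$ and $1-\kappa\rho\le11\epsilon$, so
\begin{equation}\label{eq:lossB}
\ell(\bm f_{\cW^t}(\bm X_t))\le\tilde\ell(\bm g_t)+33\epsilon .
\end{equation}

\emph{Step 4: the dual update.} The update rule gives
\[
1+\Lambda_{t+1}=(1+\Lambda_t)\Bigl(1+\eta_2\sum_kw_{t,k}(c_{t,k}-\gamma')\Bigr).
\]
Take logarithms, use $\log(1+x)\le x$, and sum. Since $\log(1+\Lambda_{\tau+1})\le2\iota$ and $\log(1+\Lambda_{T+1})\ge0$,
\[
\gamma'N\le\sum_{t\in\mathcal A}\sum_kw_{t,k}c_{t,k}+2M\iota/\epsilon .
\]
Apply Lemma~\ref{lem:comp} with $\xi_t=\sum_kw_{t,k}c_{t,k}$ and $\zeta_t=\kappa\sum_kw_{t,k}[\rho-g_{t,k}]_+$ in active rounds, and zero otherwise. Both are at most $CB$. Averaging over $A_t$ replaces $w_{t,k}$ by $q_{t,k}\ind\{Y_t=k\}$, where $q_{t,k}:=\lambda_{t,k}/(1+\Lambda_t)$ is determined by the past. So $\E_t(\xi_t-\zeta_t)\le0$ by \eqref{eq:cost}, and
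\begin{equation}\label{eq:dual}
(1-4\epsilon)\gamma N\le(1+\epsilon)\kappa H+C(M+B)\iota/\epsilon .
\end{equation}

\emph{Step 5: the benchmark.} We handle the dependence of $\cW^*$ on the data by a random-order argument, similar to that of \citet{agrawal}. Let $\varphi$ map the $T$ examples to $[0,2B]$, with mean $\bar\varphi$. Then $\E_t\varphi(\bm X_t,Y_t)$ is the average of $\varphi$ over the last $T-t+1$ examples, which form a sample without replacement. The moment generating function of such a sum is at most that for sampling with replacement \citep[Theorem~4]{hoeffding}. For one draw and $s=\epsilon/(2B)$ we have $\E e^{\pm s\varphi}\le\exp(\pm s\bar\varphi+s\epsilon\bar\varphi)$. Hence, except with probability $2e^{-\iota}$,
\[
|\E_t\varphi(\bm X_t,Y_t)-\bar\varphi|\le\epsilon\bar\varphi+e_t,\qquad e_t:=\frac{2B\iota}{\epsilon(T-t+1)}.
\]
We require this for all $t$ and for the $2K$ functions $\ind\{y=k\}$ and $\ind\{y=k\}[1-f^k_{\cW^*}(\bm x)]_+$. The first has mean $\bar p_k$. The second has mean at most $\gamma\bar p_k$, by \eqref{eq:hinge}.

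Let $\xi_t=\sum_kw_{t,k}[1-g^*_{t,k}]_+$ in active rounds and $\xi_t=6\alpha$ in safe rounds. Let $\zeta_t=(1+3\epsilon)\gamma\sum_kw_{t,k}$ in both, and let $\xi_t=\zeta_t=0$ in the warm-up. Put $Q_t:=\sum_kq_{t,k}\bar p_k$. Since $\sum_kq_{t,k}\le1$ and $(1+3\epsilon)(1-\epsilon)\ge1+\epsilon$, for $t>\tau$ we have
\[
\E_t\zeta_t\ge(1+\epsilon)\gamma Q_t-2e_t .
\]
In an active round, $\E_t\xi_t\le(1+\epsilon)\gamma Q_t+e_t$. In a safe round $\sum_kq_{t,k}>1/2$, so \eqref{eq:warm} gives $\xi_t\le\gamma p/4\le\gamma Q_t$. Thus $\E_t(\xi_t-\zeta_t)\le3e_t$ in every round. As $\sum_te_t\le CB\iota^2/\epsilon$, Lemma~\ref{lem:comp} yields
\begin{equation}\label{eq:bench}
H^*+6\alpha n_{\rm s}\le(1+\epsilon)(1+3\epsilon)\gamma N+CB\iota^2/\epsilon .
\end{equation}

\emph{Step 6: conclusion.} We have $(1+\epsilon)^2(1+3\epsilon)\le1/(1-5\epsilon)$ and $\kappa\le(1-5\epsilon)(1-4\epsilon)$. Also $M\iota+B\iota^2\le C\Gamma$, by $2xy\le x^2+y^2$. So \eqref{eq:dual} and \eqref{eq:bench} give $H^*+6\alpha n_{\rm s}\le H+C\Gamma/\epsilon$. Add this to \eqref{eq:primal} and divide by $\alpha\ge\gamma p/144$:
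\begin{equation}\label{eq:master}
\sum_{t\in\mathcal A}\tilde\ell(\bm g_t)+6n_{\rm s}\le T\ell^*+\frac{C\Gamma}{\epsilon\gamma p}.
\end{equation}

For Theorem~\ref{thm:fast}, apply Lemma~\ref{lem:comp} to $\xi_t=\ell(\bm f_{\cW^t}(\bm X_t))$ and $\zeta_t=\chi\tilde\ell(\bm g_t)$ in active rounds, and zero otherwise. By \eqref{eq:lossA} both are at most $CB$, and $\E_t(\xi_t-\zeta_t)\le0$. For $\epsilon=1/100$ we have $(1+\epsilon)\chi<0.77$. With \eqref{eq:master},
\[
\sum_{t=1}^T\ell(\bm f_{\cW^t}(\bm X_t))\le\frac45\sum_{t\in\mathcal A}\tilde\ell(\bm g_t)+3n_{\rm s}+3\tau+CB\iota\le\frac45T\ell^*+\frac{C\Gamma}{\gamma p}.
\]
The failure probabilities add up to at most $\delta/4+\delta/10+(4KT+3)e^{-\iota}\le\delta$.

For Theorem~\ref{thm:hinge}, the regret bound follows from \eqref{eq:lossB}, \eqref{eq:master} and the cost of the warm-up. By Lemma~\ref{lem:net}(c,d), $c_{t,k}=[1-f^k_{\cW^t}(\bm X_t)]_+$ in every round $t\le T$. The hinge constraints therefore follow from Theorem~\ref{thm:recall}, with a further failure probability $\delta$.
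\end{proof}

\subsection{Proof of the Lower Bounds}

We first show that networks in $\cB$ can fit about $D$ prescribed values.

\begin{lemma}\label{lem:fit}
There is an absolute constant $c_0\in(0,1)$ with the following property. Fix $N$ unit vectors with pairwise inner products $1/2$, an integer $S$ with $K+N+S\le c_0D$, and $\varsigma\in(0,1/100)$. For all large $m$, the following holds with probability at least $0.9$. For every table $y^k(\bm x)\in[-1,1]$ on these points with at most $S$ entries different from $-1$, some $\cW\in\cB$ satisfies $y^k(\bm x)\le f^k_\cW(\bm x)\le y^k(\bm x)+\varsigma$ for all $k$ and all these $\bm x$.
\end{lemma}

\begin{proof}
For $l<L$, let $\mathbf G_l$ be the Jacobian at $\cW^0$ of the $KN$ outputs with respect to $\mathbf W_l$. We use the layerwise limit of the neural tangent kernel; see \citet{jacot}, the proof of Theorem~3.1 in \citet{arora}, and \citet{yang}. In our scaling it states that, in probability as $m\to\infty$,
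\[
\frac{2K}m\mathbf G_l\mathbf G_l^\top\to\mathbf I_K\otimes\Theta_l,\qquad\Theta_l=(1-\varrho_l)\mathbf I+\varrho_l\bm1\bm1^\top,\qquad\varrho_l=\cos\vartheta_{l-1}\prod_{j=l-1}^{L-2}\Bigl(1-\frac{\vartheta_j}\pi\Bigr),
\]
where $\vartheta_0=\pi/3$ and $\cos\vartheta_{j+1}=\cos\vartheta_j+(\sin\vartheta_j-\vartheta_j\cos\vartheta_j)/\pi$.

Write $\asymp$ for equality up to absolute constant factors, and let $o_j=1-\cos\vartheta_j\asymp\vartheta_j^2$. For $\vartheta\le\pi/3$, the number $\sin\vartheta-\vartheta\cos\vartheta=\int_0^\vartheta u\sin u\,du$ lies between $\vartheta(1-\cos\vartheta)/2$ and $\vartheta(1-\cos\vartheta)$. So $1-o_{j+1}/o_j\in[\vartheta_j/(2\pi),\vartheta_j/\pi]$. This gives $o_{j+1}^{-1/2}-o_j^{-1/2}\asymp1$, and hence $\vartheta_j\asymp1/(j+1)$. Let $\mathcal I$ be the set of integers in $[L/4,L/2]$, so that $|\mathcal I|\ge L/5$. For $l\in\mathcal I$ we have $\sum_{j=l}^{L-1}1/j\in[\log2,3]$ and $\cos\vartheta_{l-1}\ge1/2$. Therefore $c\le\varrho_l\le1-c$, which implies $\|\Theta_l^{-1}\|_{\rm op}\le C$ and $\bm1^\top\Theta_l^{-1}\bm1\le1/\varrho_l\le C$.

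Since $\E\|\bm f_{\cW^0}(\bm x)\|_2^2=1$, the squares of the $KN$ initial outputs sum to at most $20N$ with probability at least $0.95$. On this event, the residual $\bm r^k:=y^k+\varsigma/2-f^k_{\cW^0}\in\mathbb R^N$ equals $-(1-\varsigma/2)\bm1+\bm e^k$, with $\sum_k\|\bm e^k\|_2^2\le8S+40N$. Stack the residuals into $\bm r$, and perturb each layer $l\in\mathcal I$ by $\mathbf G_l^\top(\mathbf G_l\mathbf G_l^\top)^{-1}\bm r/|\mathcal I|$. With probability tending to one, $\mathbf G_l\mathbf G_l^\top\succeq\frac m{4K}\mathbf I_K\otimes\Theta_l$ for all $l\in\mathcal I$. Each perturbation then has squared norm at most
\[
\frac{4K}{m|\mathcal I|^2}\sum_k(\bm r^k)^\top\Theta_l^{-1}\bm r^k\le\frac{CK(K+N+S)}{mL^2}\le\frac{R^2}m,
\]
provided that $c_0$ is small. The linearized network equals $y+\varsigma/2$ at the given points. For large $m$, Lemma~\ref{lem:net}(a) with $\epsilon=\varsigma/2$ and $\delta=0.1$ completes the proof.
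\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use Assouad's method. We choose the small constants $c_1=c_0/12$, $c_2$ and $c$ in this order, and the large constant in $D\ge CK$ last.

\emph{Step 1: the distributions.} Let $\varpi:=\lambda/K+1-\lambda$. There are two cases.
\begin{itemize}
\item Case I: $\varpi\ge1/20$. Put $J=1$ and $v=\varpi$, so that $Jv\ge0.05$.
\item Case II: $\varpi<1/20$. Put $J=K-1$ and $v=\lambda/K$, so that $Jv=1-\varpi>0.95$.
\end{itemize}
Call the classes in $[J]$ \emph{hard}. Let $n=\lfloor c_1D/J\rfloor\ge c_1D/(2J)$. Take unit vectors $\bm x_0$ and $\bm x_{i,\pm}$, $i\in[n]$, with pairwise inner products $1/2$. They exist because $2n+1\le D\le d$.

At $\bm x_0$, every class has joint mass $p$ in Case I, and every hard class has joint mass $p$ in Case II. No other label occurs there. The remaining mass $\mu\ge1-Kp\ge0.9$ is spread uniformly over the $2n$ paired points. At $\bm x_{i,\pm}$, the conditional probability of a hard class $k$ depends on a hidden bit $s_{ik}$. The bits are independent.
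\begin{itemize}
\item For (a), $s_{ik}\in\{0,1\}$ has mean $1/8$. The probability is $as_{ik}$, where $\mu a=64\gamma p$. Put $\beta=1$.
\item For (b), $s_{ik}\in\{-1,1\}$ is uniform. The probability is $a(1\pm\beta s_{ik})$, where $\beta=c_2\sqrt{D/(\gamma pT)}\le1/2$ and $\mu a=\gamma p/(1-\beta/2-\gamma)\le2\gamma p$.
\end{itemize}
In Case II, class $K$ has conditional probability $1/2$ at each paired point. The remaining probability goes to \textsc{ood}. Every prior is at least $p$. Moreover $a\le72\gamma p$, and so $2Ja\le1/4$. Let $\mathcal P$ consist of the distributions for all values of the bits. It suffices to bound the regret on average over the bits.

The comparator tables below have at most $K+2n(J+1)\le K+4c_1D$ entries different from $-1$, so Lemma~\ref{lem:fit} applies. If a table satisfies \eqref{eq:hinge}, so does the network that fits it, and the loss of that network is larger by at most $\varsigma$. We take $\varsigma=\beta/200$.

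\emph{Step 2: the bits stay hidden.} Let $\mathrm{TV}_{ik}$ be the total variation distance between the laws of the transcript, including the learner's random seed, under the two values of $s_{ik}$. We bound the Kullback--Leibler divergence of the law under $s_{ik}\ne1$ from the law under $s_{ik}=1$. By convexity we may fix the other bits and average afterwards.

In the chain rule, only pulls of arm $k$ or \textsc{ood} at $\bm x_{i,\pm}$ contribute. For Bernoulli laws, $\mathrm{KL}(u\|u')\le(u-u')^2/(u'(1-u'))$. So a pull of arm $k$ contributes at most $C\beta^2a$. A pull of \textsc{ood} contributes at most $C\beta^2a/J$. Indeed, in Case I it is equivalent to a pull of arm $1$, and $J=1$. In Case II its success probability lies in $[1/4,1/2]$, so it contributes at most $C\beta^2a^2$, and $a\le1/J$.

The event $s_{ik}\ne1$ has probability at least $1/2$, so conditioning on it at most doubles the expected numbers of pulls. The $nJ$ divergences therefore sum to at most $C\beta^2aT$. By the inequalities of Pinsker and Jensen,
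\begin{equation}\label{eq:tv}
\frac1{nJ}\sum_{i,k}\mathrm{TV}_{ik}\le C\beta\sqrt{\frac{\gamma pT}{c_1D}}\le\frac1{12},
\end{equation}
by the choice of $c$ in (a) and of $c_2$ in (b). In Case I only two labels occur at the paired points, so \eqref{eq:tv} also holds under full feedback.

\emph{Step 3: part (a).} Let $\bm f_t$ be the learner's score function in round $t$, and let $z^k(\bm x):=\frac1T\sum_t\ind\{f^k_t(\bm x)<0\}$. For $j\in\{0,1\}$, let $z_j$ be the average of $\E[z^k(\bm x_{i,\pm})\mid s_{ik}=j]$ over paired points and hard classes. Multiply \eqref{eq:recall} by $p_k$, and average over hard classes and bits. This gives
\[
(\mu a/8)\,z_1\le\gamma(p+\mu a/8),
\]
so $z_1\le1/8+\gamma\le1/4$. By \eqref{eq:tv}, $z_0\le1/3$. Since $\ell(\bm u)\ge v\sum_{k\le J}\ind\{u_k\ge0\}$, the learner's expected average loss is at least $\frac23\mu Jv\ge0.6Jv$.

Let $y^k(\bm x)=1$ if class $k$ has positive probability at $\bm x$, and $y^k(\bm x)=-1$ otherwise. This table always satisfies \eqref{eq:hinge}. Its expected loss is at most $2Kp+Jv/4$ in Case I, and at most $2Kp+Jv/4+2\varpi$ in Case II. In both cases the learner's loss is larger by at least $0.01$ when $c$ is small. Subtracting $\varsigma=0.005$ proves (a).

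\emph{Step 4: part (b) at the population level.} Now let $z^k(\bm x):=\frac1T\sum_t\min\{2,[1-f^k_t(\bm x)]_+\}$. Define a probability vector $\bm\psi(\bm x)$ on $[K]$ as follows. At $\bm x_0$ it is uniform on $[J]$. At a paired point it is concentrated on class $1$ in Case I and on class $K$ in Case II. The weights $v_k(\bm x):=\lambda/K+(1-\lambda)\psi_k(\bm x)$ sum to one, and equal $v$ for hard classes at paired points. Since $[1+u]_+\ge2-\min\{2,[1-u]_+\}$,
\begin{equation}\label{eq:lin}
\frac1T\sum_t\ell(\bm f_t(\bm x))\ge2-\sum_kv_k(\bm x)z^k(\bm x).
\end{equation}

Define a table $y^k=1-z_\circ^k$. For a hard class, let $z^k_\circ(\bm x_0)=0$ and $z^k_\circ(\bm x_{i,\pm})=1\mp s_{ik}/2$. For any other class, let $z^k_\circ=\gamma$ where the class has positive probability, and $z^k_\circ=2$ elsewhere. The vector $\bm\psi(\bm x)$ is supported on maximizers of $y^k(\bm x)$, so the loss of the table at $\bm x$ is exactly $2-\sum_kv_k(\bm x)z_\circ^k(\bm x)$. For a hard class and any values of the bits,
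\begin{equation}\label{eq:tight}
\E\bigl[\ind\{Y=k\}z^k_\circ(\bm X)\bigr]=\mu a(1-\beta/2)=\gamma(p+\mu a)=\gamma p_k .
\end{equation}

By \eqref{eq:lin}, the learner's expected average loss exceeds that of the table by at least $\sum_k\E[v_k(\bm X)(z_\circ^k-z^k)(\bm X)]$, where $\bm X$ is a fresh query. A class $k>J$ contributes a nonnegative amount. Indeed, on its support both $v_k$ and its conditional probability are constant, so its hinge constraint makes the mean of $z^k$ there at most $\gamma$. Elsewhere $z^k\le2=z^k_\circ$.

For the hard classes, let $u$ be the average of $\E z^k(\bm x_{i,\pm})$, and let $u_0$ be the average of $\E z^k(\bm x_0)$. As $z^k\in[0,2]$, we have $|\E[s_{ik}z^k(\bm x_{i,\pm})]|\le\mathrm{TV}_{ik}$. Averaging the learner's constraints, and using \eqref{eq:tv} and \eqref{eq:tight}, gives
\[
pu_0+\mu a(u-\beta/12)\le\mu a(1-\beta/2).
\]
Since $\mu a\le p$, it follows that $u+u_0\le1-\beta/3$. As $Kp\le\mu Jv$, the hard classes contribute at least
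\[
\mu Jv(1-u)-Kp\,u_0\ge\mu Jv(1-u-u_0)\ge0.015\,\beta .
\]

\emph{Step 5: empirical feasibility in part (b).} The table satisfies \eqref{eq:hinge} for the classes $k>J$. For a hard class, let $N_k$ be its number of occurrences, and let $\Xi_k:=\sum_t\ind\{Y_t=k\}(z^k_\circ(\bm X_t)-\gamma)$. By \eqref{eq:tight}, $\Xi_k$ has mean zero, and its variance is at most $T(\gamma^2p+4\mu a)\le9\gamma pT$. Put $V=1$ if $N_k<pT/2$ for some hard class, and otherwise
\[
V=\min\Bigl\{1,\ \max_{k\le J}\frac{2[\Xi_k]_+}{\gamma pT}\Bigr\}.
\]
Multiply $z_\circ^k$ by $1-V$ for every hard class. The new table satisfies \eqref{eq:hinge}. This is clear if $V=1$, and otherwise
\[
(1-V)(\gamma N_k+\Xi_k)\le(1-V)(1+V)\gamma N_k\le\gamma N_k .
\]
Its loss is larger by at most $2V$, because $\ell$ is $1$-Lipschitz in the maximum norm. Chebyshev's inequality and $\max_k|\Xi_k|\le(\sum_k\Xi_k^2)^{1/2}$ give
\[
\E V\le\frac{4K}{pT}+6\sqrt{\frac K{\gamma pT}}\le10\sqrt{\frac K{\gamma pT}}\le\frac\beta{400},
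\]
where we used $\gamma pT\ge D\ge CK$. Altogether, the expected regret averaged over the bits is at least $0.015\beta-2\E V-\varsigma\ge\beta/200$. This proves (b).
\end{proof}

\end{document}
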